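# The exact order of smoothness of the control-state mapping for the strongly nonlinear Neumann problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an elliptic Neumann problem in dimension $n\ge3$ with a supercritical monotone term $|y|^\rho y$ in the domain or on the boundary. For controls in $H^1(\Omega)'$, or in Lebesgue spaces of sufficiently low exponent contained in it, we find an explicit number $s$ that depends on the control and state norms. The control-state mapping is uniformly Hölder smooth of every order below $s$ (not exceeding $\rho+1$ if $\rho$ is not an even integer). At no point does it have a Taylor expansion with remainder $o(\|h\|^s)$. In particular, for distributed control and nonlinearity, the mapping $L_2\to H^1\cap L_{\rho+2}$ is Gateaux differentiable everywhere if $(n-4)\rho\le8$, and nowhere otherwise.

**Keywords:** optimal control, nonlinear elliptic equation, control-state mapping, order of smoothness.

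**AMS Subject Classification:** 49K20, 35J61.

## 1. Problem statement

Optimality conditions and numerical methods rely on derivatives of the control-state mapping. Serovajsky [11] showed that the inverse of the state operator of a Neumann problem loses Gateaux differentiability when the power of the nonlinearity exceeds the Sobolev exponent, and he introduced an extended derivative that survives. In his conclusions he contrasts the jump seen by the classical theory with the gradual change seen by the extended one. We ask whether a classical quantity measures this gradual change. How many derivatives, counting fractional ones, does the control-state mapping have?

Let $\Omega\subset\mathbb R^n$, $n\ge3$, be a bounded Lipschitz domain with boundary $\Gamma$. Let $Y_1=H^1(\Omega)$, with norm $\|\cdot\|_1$, and define $A_1:Y_1\to Y_1'$ by
$$\langle A_1y,\lambda\rangle=a(y,\lambda)=\int_\Omega\Big(\sum_{i,j}a_{ij}\,\partial_jy\,\partial_i\lambda+a_0y\lambda\Big)dx .$$
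The coefficients are bounded and measurable, $\sum a_{ij}\xi_i\xi_j\ge\alpha|\xi|^2$, and $a_0\ge\alpha>0$.

The nonlinearity, the control and the observation act on sets $\Sigma$, $\Sigma_c$, $\Sigma_o$, each equal to $\Omega$ or $\Gamma$. Put $g(y)=|y|^\rho y$ with $\rho>0$, $q=\rho+2$, $Y=\{y\in Y_1:\ y\in L_q(\Sigma)\}$, and
$$\langle Ay,\lambda\rangle=a(y,\lambda)+\int_\Sigma g(y)\lambda .$$
By monotone operator theory [8], $A:Y\to Y'$ is a bijection. For $f\in Y_1'$, the state $y(v)$ is the solution of
$$Ay=Bv+f,\tag{1}$$
where $B$ is the injection of the control space $V$ into $Y_1'$.

Put $\gamma=(n-2)/2$. For $E=\Omega,\Gamma$, let $n_E$ be the dimension of $E$ and let $\ell_E=n_E-2\gamma$, so that $\ell_\Omega=2$ and $\ell_\Gamma=1$. We write $n_c,\ell_c,n_o$ for the values at $\Sigma_c,\Sigma_o$, and
$$N=n_\Sigma,\qquad \ell=\ell_\Sigma,\qquad \tau=\ell/\rho .$$
The system is strongly nonlinear, that is $Y\ne Y_1$, exactly when $\tau<\gamma$. We assign an index to the control space $V$ and to the space $Z$ in which the state is measured.

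| Space | Index |
|---|---|
| $V=L_m(\Sigma_c)$ | $d=n_c/m-\ell_c$ |
| $V=Y_1'$ (we then set $\Sigma_c=\Omega$) | $d=\gamma$ |
| $Z=L_r(\Sigma_o)$, $1\le r\le n_o/d$ | $e=\min\{n_o/r,\,2\gamma\}$ |
| $Z=Y_1$ (we then set $\Sigma_o=\Sigma$) | $e=\gamma$ |
| $Z=Y$ (we then set $\Sigma_o=\Sigma$) | $e=N/q$ |

Unless stated otherwise, we assume
$$\tau<d\le\gamma .\tag{2}$$
The second inequality means that $V\subset Y_1'$. The easier case $d\le\tau$ is treated in Section 4. Put
$$\kappa=d-\tau,\qquad s=\frac{e-\tau}{d-\tau}.\tag{3}$$
We shall use the identity
$$N/q-\tau=2(\gamma-\tau)/q,\tag{4}$$
which shows that $\tau<N/q<\gamma$.

**Definition.** Let $\sigma=k+\theta$, where $k\ge0$ is an integer and $0<\theta\le1$. The mapping $y(\cdot):V\to Z$ belongs to $\mathrm{Lip}(\sigma)$ if $v\mapsto y(v)-y(0)\in Z$ has Fréchet derivatives of orders $1,\dots,k$ that are bounded on $V$, and
$$\|y^{(k)}(v+h)-y^{(k)}(v)\|\le C\|h\|_V^\theta\qquad(v\in V,\ \|h\|_V\le1).$$

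We prove that $s$ is the exact order of smoothness at every point, provided that $\rho$ is an even integer or $s\le\rho+1$ (Theorems 2.1 and 3.1). Formula (3) is suggested by scaling. A change of the state of height $\varepsilon^{-\tau}$ on a ball of radius $\varepsilon$ makes the nonlinear and elliptic terms comparable. It costs $\varepsilon^{d-\tau}$ in $V$ and has size $\varepsilon^{e-\tau}$ in $Z$. The main difficulty is to show that nothing worse happens, because the coefficient $g'(y)$ of the linearized equation need not lie in $L_{N/\ell}(\Sigma)$, and the Inverse Function Theorem does not apply.

Higher derivatives are well understood for bounded states [13] and for powers controlled by the Sobolev embedding [5]. Beyond these cases, the papers [11, 12] give first-order extended derivatives. Lemma 3.1 of [11] concerns one point of $A^{-1}:Y'\to Y$ and does not decide what happens on the smaller space $V$. Casas and Wachsmuth [4] treat $L_2$ controls in every dimension, and they avoid differentiation on $L_2$ by proving that local minimizers are bounded. Christof [7] proves first-order differentiability for sublinear powers. Nhu, Son, Sang and Duy [10] use generalized derivatives for an exponential equation with point sources. We know of no earlier determination of the order of smoothness in the supercritical case.

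We borrow several tools: Moser's power test functions [9], a logarithmic form of the strong maximum principle [2], and the converse of Taylor's theorem [1]. Concentrated data are a familiar source of irregularity for supercritical dispersive equations [3, 6].

## 2. Smoothness of the control-state mapping

We have $g(y+\delta)-g(y)=W\delta$ with $W\ge c|\delta|^\rho$. Hence, for $F,H\in Y'$, the difference $\delta=A^{-1}(F+H)-A^{-1}F$ satisfies
$$\|\delta\|_1^2+\int_\Sigma|\delta|^q\le C\langle H,\delta\rangle .\tag{5}$$
In particular $A^{-1}$ is continuous, and it is Lipschitz from $Y_1'$ into $Y_1$.

Let $X=Y_1\cap L_\infty(\Omega)$, and regard $D=L_\infty(\Omega)\times L_\infty(\Gamma)$ as a dense subspace of $Y_1'$. We call a control $h$ *bounded* if $Bh\in D$. Bounded controls are dense in $V$. For $0\le W\in L_\infty(\Sigma)$, the operators $(A_1+W)^{-1}$ and $(A_1^*+W)^{-1}$ map $D$ continuously into $X$ (Stampacchia's estimate, see [13, Chapter 4]). Testing with $(\pm\delta-A_1^{-1}|H|)_+$ and with $\delta_-$ gives, for $H\in D$,
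$$|\delta|\le A_1^{-1}|H|,\qquad\text{and}\quad\delta\ge0\ \text{ if }H\ge0.\tag{6}$$
Thus $A^{-1}(D)\subset X$. If $g\in C^k(\mathbb R)$ with $k\ge1$, the Implicit Function Theorem applied to $y+A_1^{-1}g(y)=A_1^{-1}F$ shows that $A^{-1}\in C^k(D;X)$.

We estimate these derivatives uniformly in $F$. All constants in this section are independent of $F$, $f$ and the controls.

Call $\Phi\in X$ a *majorant* if $\Phi\ge1$ and $\|\Phi^\gamma\|_1\le C$, where the constant may be increased finitely many times. The maximum of two majorants is a majorant, and so is $C\Phi$ for $C\ge1$. The Sobolev and trace inequalities give
$$\int_\Omega\Phi^n+\int_\Gamma\Phi^{n-1}\le C.\tag{7}$$

**Lemma 2.1.** *Let $0<\beta<2\gamma$, let $\Phi$ be a majorant, and let $z\in X$ satisfy $A_1z=(F_\Omega,F_\Gamma)\in D$. Suppose that for $E=\Omega,\Gamma$*
$$F_E\operatorname{sgn}z\le G_E\ \text{ on }E\cap\{|z|>\Phi^\beta\},\qquad \|G_E\|_{L_{n_E/(\beta+\ell_E)}(E)}\le C .$$
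*Then $\max\{\Phi,|z|^{1/\beta}\}$ is a majorant. The same holds for $A_1^*$.*

*Proof.* Put $\vartheta=\beta/\gamma\in(0,2)$, $w=\Phi^\gamma$ and $\zeta=\max\{w,|z|^{1/\vartheta}\}$. We use the test function
$$\lambda=\zeta^{1-\vartheta}(\zeta-w)\operatorname{sgn}z .$$
Both $\zeta$ and $\lambda$ belong to $X$, because $w\ge1$. On the set $\{\zeta>w\}$ we have $z\lambda=\zeta(\zeta-w)$ and
$$\nabla z=\vartheta\zeta^{\vartheta-1}\nabla\zeta\,\operatorname{sgn}z,\qquad\nabla\lambda=\zeta^{1-\vartheta}(b\nabla\zeta-\nabla w)\operatorname{sgn}z,$$
where $b=1+(1-\vartheta)(1-w/\zeta)\ge\min\{1,2-\vartheta\}$. Elsewhere $\lambda=0$ and $\zeta=w$. Young's inequality therefore gives
$$a(z,\lambda)\ge c\|\zeta\|_1^2-C\|w\|_1^2 .$$
The exponent conjugate to $n_E/(\beta+\ell_E)$ is $n_E/(2\gamma-\beta)$, so
$$a(z,\lambda)\le\sum_E\int_E|G_E|\zeta^{2-\vartheta}\le C\sum_E\|\zeta\|_{L_{n_E/\gamma}(E)}^{2-\vartheta}\le C\|\zeta\|_1^{2-\vartheta}.$$
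Hence $\|\zeta\|_1\le C$. The lemma is proved.

As a first consequence, let $h$ be bounded, $0\le W\in L_\infty(\Sigma)$ and $(A_1+W)z=Bh$. Then for some majorant
$$|z|\le\|h\|_V\,\Phi^d .\tag{8}$$
For $V=L_m(\Sigma_c)$ this is Lemma 2.1 with $\beta=d$, starting from $\Phi=1$. For $V=Y_1'$ it follows from $\|z\|_1\le C\|h\|_V$.

Put $\beta(\sigma)=\tau+\sigma\kappa$, so that $\beta(1)=d$ and $\beta(s)=e$. Fix $\sigma=k+\theta$ with $k\ge1$, $0<\theta\le1$ and
$$\beta(\sigma)<2\gamma,\qquad \sigma\le\rho+1\ \text{ unless $\rho$ is an even integer}.\tag{9}$$
Let $F\in D$, and let $h,h_1,\dots,h_k$ be bounded controls with $\|h\|_V=t>0$ and $\|h_j\|_V\le1$. Put $y=A^{-1}F$ and $W=g'(y)$.

For nonempty $J\subset\{1,\dots,k\}$, let $z_J$ be the derivative of $A^{-1}$ at $F$ in the directions $Bh_j$, $j\in J$, and let $\beta_J=\beta(|J|)$. Then
$$A_1z_J+R_J=\begin{cases}Bh_j,&J=\{j\},\\0,&|J|>1,\end{cases}\qquad R_J=\sum_\pi g^{(|\pi|)}(y)\prod_{K\in\pi}z_K.\tag{10}$$
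Here $\pi$ runs over the partitions of $J$, and $R_J$ acts on $\Sigma$. We write $R_J=Wz_J+R_J'$, so that $R_J'$ contains the partitions with at least two blocks. A tilde denotes the same objects at $F+Bh$, and $u_J=\tilde z_J-z_J$.

**Lemma 2.2.** *There is a majorant $\Phi$ such that, with $\omega=t\Phi^\kappa$, for all $J$*
$$|\tilde y-y|\le\omega\Phi^\tau,\qquad|z_J|,|\tilde z_J|\le\Phi^{\beta_J},\qquad|u_J|\le\omega^\theta\Phi^{\beta_J}.\tag{11}$$

*Proof.* Each inequality persists when $\Phi$ is increased, so we may obtain them one at a time. The first follows from (8), and so does the second for $|J|=1$.

Put $M=|y|+\Phi^\tau$. Then $M^\rho\le C(W+\Phi^\ell)$. For $1\le j\le k$, the function $g^{(j)}$ is either constant or positively homogeneous of degree $\rho+1-j\ge\theta$. Since $M\ge\Phi^\tau$, for $|\xi|,|\tilde\xi|\le M$ we get
$$\begin{aligned}|g^{(j)}(\xi)|&\le CM^\rho\Phi^{\tau(1-j)},\\ |g^{(j)}(\tilde\xi)-g^{(j)}(\xi)|&\le CM^\rho\Phi^{\tau(1-j)}\big(|\tilde\xi-\xi|\Phi^{-\tau}\big)^\theta .\end{aligned}\tag{12}$$
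Note also that $\sum_{K\in\pi}\beta_K=\beta_J+(|\pi|-1)\tau$.

Suppose that the second inequality of (11) is known for the proper subsets of $J$, where $|J|>1$. Then
$$|R_J'|\le CM^\rho\sum_{K\subsetneq J}|z_K|\Phi^{\beta_J-\beta_K}\le C_0(W+\Phi^\ell)\Phi^{\beta_J}.\tag{13}$$
On the set where $|z_J|>C_0\Phi^{\beta_J}$, the term $Wz_J$ absorbs the part of this bound that contains $W$. Thus $-R_J\operatorname{sgn}z_J\le C_0\Phi^{\beta_J+\ell}$ there. By (7), Lemma 2.1 applies to $z_J/C_0$ with $\beta=\beta_J$. This proves the second inequality by induction, and the proof for $\tilde z_J$ is the same.

Now suppose that the third inequality is known for the proper subsets of $J$, where $|J|\ge1$. We have
$$-A_1u_J=\tilde R_J-R_J=Wu_J+T_J,\qquad T_J=(\tilde W-W)\tilde z_J+\tilde R_J'-R_J'.$$
Expand $T_J$ by changing one factor at a time. Each term contains one difference, either of some $g^{(j)}$ or of some $z_K$ with $K\subsetneq J$. It also contains at least one further factor $z_K$ or $\tilde z_K$. On $\{\omega\le1\}$ we have $|\tilde y|\le M$, so (12) gives
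$$|T_J|\le CM^\rho\omega^\theta\sum_{K\subset J}(|z_K|+|\tilde z_K|)\Phi^{\beta_J-\beta_K}\le C_0(W+\Phi^\ell)\omega^\theta\Phi^{\beta_J},\tag{14}$$
where we take $C_0\ge2$. On $\{\omega>1\}$ we already have $|u_J|\le2\Phi^{\beta_J}\le2\omega^\theta\Phi^{\beta_J}$.

Let $\beta=\beta(|J|+\theta)$, so that $\omega^\theta\Phi^{\beta_J}=t^\theta\Phi^\beta$. Wherever $|u_J|>C_0t^\theta\Phi^\beta$ we must have $\omega\le1$, and therefore
$$-(\tilde R_J-R_J)\operatorname{sgn}u_J\le C_0t^\theta\Phi^{\beta+\ell}.$$
Lemma 2.1 applied to $u_J/(C_0t^\theta)$ completes the induction. The lemma is proved.

**Lemma 2.3.** *If in addition $\beta(\sigma)\le\gamma$, then $\|z_J\|_1\le C$ and $\|u_J\|_1\le Ct^\theta$.*

*Proof.* Here $d<\gamma$, so $V=L_m(\Sigma_c)$. Let $\Phi$ satisfy (11). We claim that every majorant $\Psi\ge\Phi$ satisfies
$$\int_\Sigma(W|z_J|+|R_J'|)\Psi^{2\gamma-\beta_J}\le C.\tag{15}$$
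We argue by induction on $|J|$. The first inequality of (13) holds with $\Psi$ in place of $\Phi$. Hence the integral containing $R_J'$ is at most
$$C\sum_{K\subsetneq J}\int_\Sigma W|z_K|\Psi^{2\gamma-\beta_K}+C\int_\Sigma\Psi^N\le C .$$

For the other integral, let $p$ solve $(A_1^*+W)p=W\Psi^{2\gamma-\beta_J}\operatorname{sgn}z_J$. Lemma 2.1 with $G_E=0$ gives a majorant $\Psi_1\ge\Psi$ with $|p|\le\Psi_1^{2\gamma-\beta_J}$. We have
$$\int_\Sigma W|z_J|\Psi^{2\gamma-\beta_J}=\langle(A_1+W)z_J,p\rangle .$$
If $|J|>1$, the right side equals $-\int_\Sigma R_J'p$, which is bounded by the preceding estimate for $\Psi_1$. If $J=\{j\}$, it equals $\int_{\Sigma_c}h_jp$, which is bounded by (7) because $(2\gamma-d)m'=n_c$. This proves (15). The same estimate holds with tildes.

Test (10) with $z_J$. Since $|z_J|\le\Phi^{2\gamma-\beta_J}$, inequality (15) gives $\|z_J\|_1\le C$. Next,
$$a(u_J,u_J)=-\int_\Sigma(\tilde R_J-R_J)u_J,\qquad\omega^{2\theta}\Phi^{2\beta_J}\le t^{2\theta}\Phi^{2\gamma}.$$
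On $\{\omega>1\}$ we have $|u_J|\le\omega^{2\theta}\Phi^{\beta_J}\le t^{2\theta}\Phi^{2\gamma-\beta_J}$. By (15), this set contributes at most $Ct^{2\theta}$. On $\{\omega\le1\}$, we discard $-Wu_J^2$ and use (14):
$$|T_Ju_J|\le Ct^{2\theta}M^\rho\sum_{K\subset J}(|z_K|+|\tilde z_K|)\Phi^{2\gamma-\beta_K}.$$
On this set $M^\rho\le C(\min\{W,\tilde W\}+\Phi^\ell)$. By (7) and (15), its contribution is also at most $Ct^{2\theta}$. The lemma is proved.

The next lemma covers the only case in which $s<1$. It does not use (9).

**Lemma 2.4.** *If $N/q<d$, then $\|\tilde y-y\|_{L_q(\Sigma)}\le Ct^{(N/q-\tau)/\kappa}$.*

*Proof.* Let $\delta=\tilde y-y$ and $b=2\gamma/d\ge2$. By (8), $|\delta|\le t\Phi^d$, so $\int_\Sigma|\delta|^{N/d}\le Ct^{N/d}$. Testing the equation for $\delta$ with $|\delta|^{b-2}\delta$ gives
$$\int_\Sigma|\delta|^{\rho+b}\le C\langle Bh,|\delta|^{b-2}\delta\rangle\le Ct^b .$$
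For $V=L_m(\Sigma_c)$, the last step uses $|\delta|^{b-1}\le t^{b-1}\Phi^{2\gamma-d}$. For $V=Y_1'$ we have $b=2$ and use (5). Splitting at the level $|\delta|=L=t^{-\tau/\kappa}$, we obtain
$$\int_\Sigma|\delta|^q\le CL^{q-N/d}t^{N/d}+CL^{2-b}t^b\le Ct^{(N-\tau q)/\kappa}.$$
The lemma is proved.

**Theorem 2.1.** *Assume (2), and let $0<\sigma\le s$. If $e=n-2$, assume that $\sigma<s$. If $\rho$ is not an even integer, assume that $\sigma\le\rho+1$. Then $y(\cdot):V\to Z$ belongs to $\mathrm{Lip}(\sigma)$, with constants independent of $f$.*

*Proof.* Let $\sigma\le1$. For $F\in D$ and bounded $h$, the required estimate follows from (5), (7), (8) and Lemma 2.4. It extends to general data by the continuity of $A^{-1}$ and Fatou's lemma.

Let $\sigma=k+\theta>1$. If $Z=L_1(\Sigma_o)$, we replace it by $L_r(\Sigma_o)$ with $r>1$ close to $1$, which does not change $e$. Thus $Z$ is reflexive. Condition (9) holds, and $\beta(\sigma)\le e$.

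By (7) and Lemmas 2.2 and 2.3, the derivatives of $A^{-1}$ at $F\in D$ extend to symmetric multilinear maps $D_j(F):V^j\to Z$, $1\le j\le k$. They are uniformly bounded, and $\|D_k(F+Bh)-D_k(F)\|\le C\|h\|_V^\theta$. For bounded $h$, Taylor's formula gives
$$\Big\|A^{-1}(F+Bh)-A^{-1}F-\sum_{j=1}^k\frac{D_j(F)h^j}{j!}\Big\|_Z\le C\|h\|_V^\sigma .$$

Given $v$, choose $F_i\in D$ converging to $Bv+f$ in $Y_1'$. Since $V$ is separable, along a subsequence each $D_j(F_i)$ converges in the weak operator topology to a limit $D_j[v]$. The differences $A^{-1}(F_i+Bh)-A^{-1}F_i$ are bounded in $Z$ and converge in $Y_1$, so they converge weakly in $Z$. With $P_v(h)=\sum_j D_j[v]h^j/j!$ we obtain
$$\|y(v+h)-y(v)-P_v(h)\|_Z\le C\|h\|_V^\sigma .\tag{16}$$
This holds first for bounded $h$, and then for all $h\in V$ by the same weak limit argument.

By (16), the polynomial $u\mapsto P_v(h+u)-P_v(h)-P_{v+h}(u)$ is $O(\|h\|^\sigma)$ on the ball $\|u\|\le\|h\|$. Its $j$-linear part therefore has norm $O(\|h\|^{\sigma-j})$. For $j<k$ this says that $D_{j+1}[\cdot]$ is the Fréchet derivative of $D_j[\cdot]$. For $j=k$ it is the required Hölder estimate. Finally, (16) shows that $D_1[v]=y'(v)$. The theorem is proved.

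## 3. Loss of smoothness at every point

We concentrate the control near a boundary point, which allows us to treat all positions of $\Sigma,\Sigma_c,\Sigma_o$ together.

**Lemma 3.1.** *Let $y_0\in Y$. There are numbers $c,C>0$ and $0<t_1<t_2$, bounded controls $h_\varepsilon$ and functionals $\Lambda_\varepsilon\in Z'$ with the following properties for all small $\varepsilon$. First,*
$$\|h_\varepsilon\|_V\le C\varepsilon^\kappa,\qquad\|\Lambda_\varepsilon\|_{Z'}\le C\varepsilon^{-\kappa s}.\tag{17}$$
*Second, for every $\bar y\in Y$ with $|\bar y|\le|y_0|+1$, the function $\phi(t)=\Lambda_\varepsilon[A^{-1}(A\bar y+tBh_\varepsilon)-\bar y]$ satisfies*
$$0\le\phi(t)\le Ct\quad(t\ge0),\qquad\phi(t_1)\ge2ct_1,\qquad\phi(t_2)\le ct_2.\tag{18}$$
*If $e=2\gamma$, then $\Lambda_\varepsilon$ is a multiple of the integral over $\Sigma_o$.*

*Proof.* **Choice of the point.** Take $W_0=C_1(1+|y_0|)^\rho\in L_1(\Sigma)$, with $C_1$ so large that
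$$0\le g(\bar y+\delta)-g(\bar y)\le W_0\delta+C\delta^{\rho+1}\qquad(\delta\ge0).\tag{19}$$
Define $p\in X$, and $p_0$ in the Hilbert space $\{\lambda\in Y_1:\int_\Sigma W_0\lambda^2<\infty\}$, by
$$a(\lambda,p)=\int_{\Sigma_o}\lambda,\qquad a(\lambda,p_0)+\int_\Sigma W_0\lambda p_0=\int_{\Sigma_o}\lambda .$$
By comparison, $0\le p_0\le p$. The test function $\lambda=(p_0+\xi)^{-1}$, $0<\xi<1$, gives
$$\alpha\int_\Omega|\nabla\log(p_0+\xi)|^2+\int_{\Sigma_o}\frac1{p_0+\xi}\le\int_\Omega a_0+\int_\Sigma W_0 .$$
Thus $\log(p_0+\xi)$ is bounded in $Y_1$ as $\xi\to0$. Hence $p_0>0$ almost everywhere in $\Omega$ and on $\Gamma$.

A finite Borel measure has finite upper $(n-1)$-dimensional density at almost every point of $\Gamma$. We can therefore choose a Lebesgue point $x_0\in\Gamma$ of the trace of $p_0$ such that $p_0(x_0)>0$ and the balls $\mathcal B_\varepsilon$ centred at $x_0$ satisfy
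$$\int_{\Sigma\cap\mathcal B_\varepsilon}(1+|y_0|)^q+\int_{\Omega\cap\mathcal B_\varepsilon}\big(|\nabla p|^2+|\nabla p_0|^2\big)=O(\varepsilon^{n-1}).\tag{20}$$

**Choice of the controls.** Near $x_0=(0,\psi(0))$, write $\Omega$ as $\{x_n>\psi(x')\}$ with $\psi$ Lipschitz. Let $0<\eta\le1$. Let $M_\Gamma u$ be the mean of $u(x',\psi(x'))$ over $|x'|<\varepsilon$. Let $M_\Omega u$ be the mean of $u$ over the layer $|x'|<\varepsilon$, $0<x_n-\psi(x')<\eta\varepsilon$. Both sets lie in $\mathcal B_{L\varepsilon}$ for a fixed $L$.

Below, constants are independent of $\varepsilon,t,\bar y$, and only those written $C_\eta$ depend on $\eta$. Integration in $x_n$, Hölder's inequality and the trace inequality give
$$\begin{gathered}|M_\Omega u-M_\Gamma u|\le C\eta^{1/2}\varepsilon^{-\gamma}\|\nabla u\|_{L_2(\Omega\cap\mathcal B_{L\varepsilon})},\\ |M_Eu|\le C\varepsilon^{-\gamma}\|u\|_1,\qquad|M_Eu|\le C_\eta\varepsilon^{-n_E/r}\|u\|_{L_r(E)}.\end{gathered}\tag{21}$$
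Define the bounded function $h_\varepsilon\ge0$ on $\Sigma_c$ by $\langle Bh_\varepsilon,u\rangle=\varepsilon^{2\gamma-\tau}M_{\Sigma_c}u$. For $0<\beta<2\gamma$ we have
$$\|Bh_\varepsilon\|_{Y_1'}\le C\varepsilon^{\gamma-\tau},\qquad\|h_\varepsilon\|_{L_{n_c/(\beta+\ell_c)}(\Sigma_c)}\le C_\eta\varepsilon^{\beta-\tau}.\tag{22}$$
Once $\eta$ is fixed, this gives the first inequality of (17).

For $t>0$, let $\delta=A^{-1}(A\bar y+tBh_\varepsilon)-\bar y$. By (6), $0\le\delta\in X$. Put $\mu_E=\varepsilon^\tau M_E\delta/t$ and $\mu_c=\mu_{\Sigma_c}$. From (5) and (21),
$$\|\delta\|_1^2+\int_\Sigma\delta^q\le Ct^2\varepsilon^{2(\gamma-\tau)}\mu_c,\qquad\mu_E\le C,\qquad|\mu_\Omega-\mu_\Gamma|\le C\eta^{1/2}.\tag{23}$$
The last inequality of (21) with $r=q$, together with (4), gives $\mu_\Sigma\le C_\eta t^{-\rho/q}$. Hence, for both sets $E$,
$$\mu_E\le C\eta^{1/2}+C_\eta t^{-\rho/q}.\tag{24}$$
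Let $0\le\zeta\le1$ be a cutoff that equals $1$ on $\mathcal B_{L\varepsilon}$, is supported in $\mathcal B_{2L\varepsilon}$, and satisfies $|\nabla\zeta|\le C/\varepsilon$. Then $\|\zeta\|_1\le C\varepsilon^\gamma$.

**The case $e<2\gamma$.** Take $\Lambda_\varepsilon=\varepsilon^\tau M_{\Sigma_o}$. Then (21) gives the second inequality of (17), and $\phi(t)/t=\mu_{\Sigma_o}$. Testing the equation for $\delta$ with $\zeta$ gives
$$t\varepsilon^{2\gamma-\tau}\le a(\delta,\zeta)+C\int_{\Sigma\cap\mathcal B_{2L\varepsilon}}\big((1+|y_0|)^{\rho+1}+\delta^{\rho+1}\big).$$
By Hölder's inequality, (23) and (4), the integral of $\delta^{\rho+1}$ here is at most $Ct^{1+\rho/q}\varepsilon^{2\gamma-\tau}$. Using also (20), we obtain
$$1\le C\mu_c^{1/2}+Ct^{\rho/q}+C\varepsilon^{1+\tau}/t .$$
So there are $c,t_1>0$, independent of $\eta$, such that $\mu_c\ge3c$ at $t=t_1$ for small $\varepsilon$. Choose $\eta$ small and then $t_2$ large. Inequalities (23) and (24) now give (18).

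**The case $e=2\gamma$.** Take $\Lambda_\varepsilon u=\varepsilon^{\tau-2\gamma}\int_{\Sigma_o}u$, which satisfies (17). The function $p(1-\zeta)$ is nonnegative and vanishes on the support of $h_\varepsilon$. Testing with it gives $a(\delta,p(1-\zeta))\le0$. By (20), $\|p\zeta\|_1\le C\varepsilon^\gamma$. Therefore
$$\int_{\Sigma_o}\delta=a(\delta,p)\le a(\delta,p\zeta)\le Ct\varepsilon^{2\gamma-\tau}\mu_c^{1/2},$$
that is, $\phi(t)/t\le C\mu_c^{1/2}$.

For a lower bound, use (19):
$$\int_{\Sigma_o}\delta=a(\delta,p_0)+\int_\Sigma W_0\delta p_0\ge t\langle Bh_\varepsilon,p_0\rangle-C\int_\Sigma\delta^{\rho+1}.$$
The number $\beta=N/(\rho+1)$ is less than $2\gamma$, because $N=2\gamma+\tau\rho$. Apply Lemma 2.1 with this $\beta$ to $A_1^{-1}Bh_\varepsilon$, normalized by (22). With (6) and (7) we get
$$\int_\Sigma\delta^{\rho+1}\le C_\eta(t\varepsilon^{\beta-\tau})^{\rho+1}=C_\eta t^{\rho+1}\varepsilon^{2\gamma-\tau}.$$
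Thus $\phi(t)/t\ge M_{\Sigma_c}p_0-C_\eta t^\rho$. By (20) and (21), $M_{\Sigma_c}p_0\to p_0(x_0)$ as $\varepsilon\to0$.

Put $c=p_0(x_0)/4$. Choose $\eta$ small, then $t_1$ small and $t_2$ large. The two bounds for $\phi(t)/t$, with (23) and (24), give (18). The lemma is proved.

**Lemma 3.2.** *Suppose that real functions $\phi_\varepsilon$ satisfy (18) at each fixed $t$ for all sufficiently small $\varepsilon$. Then there is no $K$ such that, for every $T$, the uniform distance on $[0,T]$ from $\phi_\varepsilon$ to the polynomials of degree at most $K$ tends to zero.*

*Proof.* Suppose that $K$ exists. Along a sequence $\varepsilon\to0$, the values $\phi_\varepsilon(0),\dots,\phi_\varepsilon(K)$ converge. Let $\phi$ be the polynomial of degree at most $K$ that interpolates the limits. For each $T\ge K$ the approximating polynomials converge to $\phi$, so $\phi_\varepsilon\to\phi$ pointwise on $[0,\infty)$. Hence $\phi$ satisfies (18). But a polynomial with $0\le\phi(t)\le Ct$ on $[0,\infty)$ has $\phi(t)/t$ constant, which is a contradiction. The lemma is proved.

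**Theorem 3.1.** *Assume (2), and let $v\in V$ be arbitrary.*

*(a) There is no polynomial $P:V\to Z$ such that*
$$\|y(v+h)-y(v)-P(h)\|_Z=o(\|h\|_V^s).$$
*If $e=n-2$, the same is true of the real function $v\mapsto\int_{\Sigma_o}y(v)$.*

*(b) For all $h$ in a residual subset of $V$, there is no $\sigma>s$ for which the curve $t\mapsto y(v+th)-y(v)$ agrees in $Z$ with a polynomial up to $O(t^\sigma)$ as $t\downarrow0$.*

*Proof.* Apply Lemma 3.1 with $y_0=y(v)$.

(a) If $P$ exists, then by (17) the function $\Lambda_\varepsilon[y(v+th_\varepsilon)-y(v)]$ differs from the polynomial $\Lambda_\varepsilon P(th_\varepsilon)$ by $o(1)$, uniformly on bounded intervals. This contradicts Lemma 3.2. The scalar statement follows in the same way from the last assertion of Lemma 3.1.

(b) Fix a rational $\sigma>s$ and integers $K,i\ge1$. Let $\mathcal E$ be the set of $h$ with the following property: for every $\xi\in(0,1/i]$, the distance in $C([0,\xi];Z)$ from $y(v+th)-y(v)$ to the polynomials of degree at most $K$ is at most $i\xi^\sigma$. By Theorem 2.1, $y(\cdot):V\to Z$ is uniformly continuous, so $\mathcal E$ is closed. These countably many sets contain every direction that admits an expansion. It is therefore enough to show that $\mathcal E$ has empty interior.

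Otherwise $\mathcal E$ contains a ball centred at a bounded control $h_0$. Put $\xi_\varepsilon=C_2\varepsilon^\kappa$, with $C_2$ so large that $h_0+h_\varepsilon/\xi_\varepsilon$ lies in this ball. Since both $h_0$ and $h_0+h_\varepsilon/\xi_\varepsilon$ belong to $\mathcal E$, the function
$$\phi_\varepsilon(t)=\Lambda_\varepsilon\big[y(v+t\xi_\varepsilon h_0+th_\varepsilon)-y(v+t\xi_\varepsilon h_0)\big]$$
is within $O(\varepsilon^{\kappa(\sigma-s)})$ of a polynomial of degree at most $K$ on each $[0,T]$. For fixed $t$ and small $\varepsilon$, (6) shows that $\bar y=y(v+t\xi_\varepsilon h_0)$ satisfies $|\bar y-y_0|\le1$. Hence (18) holds for $\phi_\varepsilon$, which contradicts Lemma 3.2. The theorem is proved.

The restriction $\sigma\le\rho+1$ in Theorem 2.1 is also necessary. Let $f=0$, $h=1$ and $z=A_1^{-1}Bh$. Then, in $X$,
$$y(th)=tz-g(t)A_1^{-1}g(z)+o(|t|^{\rho+1}).$$
The logarithmic test in the proof of Lemma 3.1 shows that $z>0$ and $p>0$ almost everywhere on $\Sigma$. Hence $\int_{\Sigma_o}A_1^{-1}g(z)=\int_\Sigma pg(z)>0$. If $\rho$ is not an even integer, no polynomial approximates $g(t)$ up to $o(|t|^{\rho+1})$. In that case, for $f=0$, the supremum of the $\sigma$ with $y(\cdot)\in\mathrm{Lip}(\sigma)$ is exactly $\min\{s,\rho+1\}$.

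## 4. Particular problems

Suppose first that $\tau<\gamma$ and $d\le\tau<e$. Then $V$ embeds in Lebesgue spaces whose index is arbitrarily close to $\tau$ from above. By Theorem 2.1, $y(\cdot)\in\mathrm{Lip}(\sigma)$ for all $\sigma$ if $\rho$ is even, and for all $\sigma\le\rho+1$ otherwise. We put $s=\infty$ in this case.

**Theorem 4.1.** *Assume (2). If $s>1$, the mapping $y(\cdot):V\to Z$ is continuously Fréchet differentiable. If $s=1$, it is Gateaux differentiable everywhere and Fréchet differentiable nowhere. If $s<1$, it is Gateaux differentiable nowhere.*

*Proof.* Everything follows from Theorems 2.1 and 3.1, except Gateaux differentiability for $s=1$. In that case the mapping is Lipschitz. Fix $v$, and apply Theorem 2.1 with $f+Bv$ in place of $f$ and with a space $L_{\tilde m}(\Sigma_c)$ of index $\tilde d\in(\tau,d)$. The corresponding order exceeds $1$. So the directional derivative at $v$ exists in $Z$ and is linear on the dense subspace $L_\infty(\Sigma_c)$ of $V$. The Lipschitz estimate extends it to all directions. The theorem is proved.

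By (4), the order for $Z=Y$ is $2/q$ times the order for $Z=Y_1$. For the strongly nonlinear problems of [11], with $V=L_2(\Sigma_c)$ and $Z=Y$, we obtain the following table. A nonpositive denominator means $s=\infty$.

| Problem in [11] | Control | Nonlinearity | $s$ | Gateaux differentiable if and only if |
|---|---|---|---|---|
| $(P)$, $(P_3)$ | $\Omega$ | $\Omega$ | $\frac2{\rho+2}\cdot\frac{(n-2)\rho-4}{(n-4)\rho-4}$ | $(n-4)\rho\le8$ |
| $(P_1)$ | $\Gamma$ | $\Omega$ | $\frac2{\rho+2}\cdot\frac{(n-2)\rho-4}{(n-3)\rho-4}$ | $(n-3)\rho\le6$ |
| $(P_2)$ | $\Omega$ | $\Gamma$ | $\frac2{\rho+2}\cdot\frac{(n-2)\rho-2}{(n-4)\rho-2}$ | $(n-4)\rho\le6$ |

Thus the control-state mapping of $(P)$ remains differentiable well beyond the Sobolev threshold $\rho=4/(n-2)$. For $n=3,4$ it is differentiable for every $\rho$.

Polynomial equations already show finite smoothness. For $-\Delta y+y+y^3=v$ with $n=7$ and $v\in L_2(\Omega)$, the order is $3/2$ in $Y$, $3$ in $H^1(\Omega)$ and $5$ in $L_2(\Omega)$. The real function $v\mapsto\int_\Omega y(v)$ has order $8$.

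The effect also occurs in three dimensions. For the radiation condition $\partial y/\partial\nu+|y|^3y=v$ with $v\in L_{4/3}(\Gamma)$, the order is $2/5$ in $Y$ and $2$ in $L_3(\Gamma)$.

Finally, consider $A^{-1}:Y'\to Y$ when $\tau<\gamma$. By (5), it is Hölder continuous with exponent $1/(\rho+1)$ for small increments. Apply the construction of Lemma 3.1 with $\Sigma_c=\Sigma$ and $Z=Y$ at any $y_0\in Y$. By (4) and (22),
$$\|Bh_\varepsilon\|_{Y'}\le\|h_\varepsilon\|_{L_{q'}(\Sigma)}\le C\varepsilon^{(\rho+1)(N/q-\tau)},$$
while the response at $t=t_1$ has norm at least $c\varepsilon^{N/q-\tau}$ in $Y$. Hence $1/(\rho+1)$ is the exact exponent at every point. This sharpens Lemmas 3.1 and 4.3 of [11].

## 5. Conclusions

On the whole space $Y'$, the jump described in [11] is real: the Hölder exponent falls to $1/(\rho+1)$ as soon as the system becomes strongly nonlinear. For the control-state mapping, the order is governed by the quantity
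$$\frac1s=\frac{(d-\tau)_+}{e-\tau},$$
which depends continuously on $\rho$. Weakening the state norm, as the extended derivative does, raises the order. This gain stops at $(n-2-\tau)/(d-\tau)$, a bound that even the mean value of the state obeys.

Two cases are not decided here. When $e=n-2$, we have not determined whether the endpoint $\sigma=s$ is attained. When $\rho$ is not an even integer and $s>\rho+1$, we have shown only that the order at an individual point lies between $\rho+1$ and $s$, and that the lower value occurs at the zero state.
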